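# Which right-hand-side dependency models admit affine cut sharing?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Infanger and Morton showed that when the right-hand sides of a multistage stochastic linear program follow a linear time series, a cut computed in one scenario serves in all others once a term affine in the history is added to its intercept. We determine all right-hand-side models for which such cuts exist, and can be made tight at any point, in every program with complete recourse. We assume that histories range over an open convex set and that conditional first moments grow at most linearly. The condition is that the maximal covariance between the next right-hand side and any fixed finite distribution of prices be convex in the history. Among models with constant conditional variance, only linear models with additive noise qualify. However, scalar ARMA-GARCH models and Gaussian vec-GARCH models qualify too. For factor GARCH(1,1) models with independent, finitely supported innovations, we give closed form cuts with one extra coefficient per factor. Finally, we ask whether a qualifying model is a limit of finitely branching ones that qualify. This always holds for scalar right-hand sides and can fail in dimension two. For a trivariate Gaussian ARCH(1) model it holds exactly when the model has a BEKK representation.

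*Keywords:* Stochastic programming; Cut sharing; Interstage dependency; GARCH; Convex order; Sums of squares

## 1. Introduction

Sampling-based decomposition algorithms, such as that of Pereira and Pinto [19], visit a very small part of the scenario tree. They are effective because a cut found at one node can be used at the other nodes of its stage. Under interstage independence the cut needs no change. Infanger and Morton [11] showed that under linear lag models for the right-hand side (RHS), it suffices to correct the intercept by an affine function of the history. They also observed that their derivation does not extend to a general recursion $b_t=f_t(b_{t-1},\eta_t)$.

Later work has added to the list of usable models; Füllner and Rebennack [9] survey it. De Queiroz and Morton [4] treat aggregated forecasts. Pritchard [20] uses recursions that are affine in the past for each value of the noise. Guigues [10] allows convex recursions in inequality constraints, under monotonicity assumptions. Other approaches give up the affine correction. Löhndorf and Shapiro [16] keep separate cuts for the states of a Markov chain, and Füllner and Rebennack use nonlinear corrections for log-linear autoregressions (see [8]). These results give sufficient conditions.

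A separate literature studies the propagation of convexity by random transitions; see Shaked and Shanthikumar [21]. Jourdain and Pagès [12] give a sufficient matrix condition for ARCH models, and Pagès and Yeo [18] use it to prove that swing contract values are convex in the price for fixed cumulative consumption. The closest converse that we know is in Jourdain and Pagès [13]: a scalar autonomous diffusion with affine drift that propagates convexity of functions of two dates must have convex volatility.

We ask for the complete list of RHS models that allow the affine correction of [11] in every program. The answer is a convexity condition on an optimal transport value. The list includes standard heteroscedastic models, even with equality constraints and no monotonicity. For these models the cost of an individual descendant scenario need not be convex in the history, although the expected cost is.

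The answer raises a second question, because computation uses finitely many descendants. A recursion that is affine in the past keeps its form when its noise is discretized. We show that the larger class behaves differently. Some of its members cannot be approximated by any finitely branching members, however the descendants and their probabilities are chosen.

Section 2 defines the problem and Section 3 proves the characterization. Section 4 gives cut formulas and a test for finitely branching models. Section 5 treats GARCH models, Section 6 treats discretization, and Section 7 is a summary.

## 2. Problem statement

For $t=2,\dots,T$, the random vector $b_t$ takes values in an open convex set $O_t$. The history $s_t=(b_2,\dots,b_t)$ lies in $S_t=O_2\times\dots\times O_t$, and $S_1$ is a single point. A *dependency model* specifies the conditional law $P_{t,s}$ of $b_{t+1}$ for every $s\in S_t$. We assume that $\int|y|\,P_{t,s}(dy)\le C(1+|s|)$ for some constant $C$.

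A *program* driven by the model is a recursion

$$V_t(x_{t-1},s_t)=\inf\{c_tx_t+Q_t(x_t,s_t):\ A_tx_t=a_t+M_tb_t+B_tx_{t-1},\ x_t\ge0\},\tag{1}$$

$$Q_t(x_t,s_t)=\int V_{t+1}(x_t,s_t,y)\,P_{t,s_t}(dy),\qquad Q_T=0,\tag{2}$$

with deterministic $c_t,A_t,a_t,M_t,B_t$. The first stage RHS is $a_1$. We assume complete recourse, meaning that the constraints of (1) are feasible for every RHS. We also assume that all $V_t$ are finite and that the integrals (2) converge absolutely. Prices and cut coefficients are row vectors, and $e$ is the vector of ones.

A *shared cut* at stage $t$ is an inequality

$$\theta\ge Gx+g+Ds.\tag{3}$$

It is *valid* if its right side is at most $Q_t(x,s)$ for all $x\ge0$ and $s\in S_t$. In the terminology of [11], $g$ is the scenario independent part of the intercept and $Ds$ is the scenario dependent part.

The model *admits cut sharing* if, for every program, every $t<T$, and every $\hat x\ge0$ and $\hat s\in S_t$, some valid cut (3) attains $Q_t(\hat x,\hat s)$. For a lag-one model, such a cut involves only the last block $b_t$ of the history, since $Q_t$ is constant in the other blocks and $S_t$ is open.

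## 3. A criterion for cut sharing

We first consider one transition. A *kernel* is a measurable family $P=(P_s)_{s\in S}$ of laws with finite first moments on an open convex set $O\subset\mathbb R^m$, where $S\subset\mathbb R^d$ is open and convex. We write $P_s\phi=\int\phi\,dP_s$ and $s_\lambda=(1-\lambda)s_0+\lambda s_1$.

Call $P$ *admissible* if, for all $s_0,s_1\in S$ and $0<\lambda<1$, there are random vectors $Y_0,Y_1,Y_\lambda$ with laws $P_{s_0},P_{s_1},P_{s_\lambda}$ such that

$$E[(1-\lambda)Y_0+\lambda Y_1\mid Y_\lambda]=Y_\lambda.\tag{4}$$

An admissible kernel has an affine mean. Admissibility is preserved by an affine substitution for $s$, by linear maps of $y$, and by adding an affine function of $s$ to $y$.

For a finitely supported distribution $\mu$ of price vectors, the *maximal covariance* $\mathrm{MC}(\mu,P_s)$ is the maximum of $E[\pi Y]$ over all joint laws with $\pi\sim\mu$ and $Y\sim P_s$. Its use as a test of convex order is known; see Wiesel and Zhang [26].

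**Proposition 1.** *The following are equivalent.*

(i) *$P$ is admissible.*

(ii) *The function $\int V(x,s,y)P_s(dy)$ is convex in $(x,s)$ whenever $V$ is jointly convex and the integrals converge absolutely.*

(iii) *For all $k$ and $\pi_1,\dots,\pi_k$, the following function is convex on $\mathbb R^k\times S$:*

$$(x,s)\mapsto\int\max_i(\pi_iy-x_i)\,P_s(dy).\tag{5}$$

(iv) *The function $s\mapsto\mathrm{MC}(\mu,P_s)$ is convex for every finitely supported $\mu$.*

**Proof.** Under (4), Jensen's inequality and joint convexity give

$$V(x_\lambda,s_\lambda,Y_\lambda)\le E[(1-\lambda)V(x_0,s_0,Y_0)+\lambda V(x_1,s_1,Y_1)\mid Y_\lambda].$$

Thus (i) implies (ii), of which (iii) is a special case.

If $\mu$ gives mass $p_i$ to $\pi_i$, Kantorovich duality [25] states that

$$\mathrm{MC}(\mu,P_s)=\inf_{x\in\mathbb R^k}\Big\{\sum_ip_ix_i+\int\max_i(\pi_iy-x_i)\,P_s(dy)\Big\}.$$

Partial minimization preserves convexity, so (iii) implies (iv).

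Assume (iv), and fix $s_0,s_1,\lambda$. For a coupling $\gamma$ of $P_{s_0}$ and $P_{s_1}$, and a polyhedral convex function $\phi(y)=\max_i(\pi_iy-x_i)$ with distinct $\pi_i$, put

$$L(\gamma,\phi)=\int\phi((1-\lambda)y_0+\lambda y_1)\,d\gamma-P_{s_\lambda}\phi.$$

Let $I$ be distributed as the first maximizing index in $\phi(Y)$, where $Y\sim P_{s_\lambda}$. Let $\mu$ be the law of $\pi_I$. Choose $Y_0,Y_1$, conditionally independent given $I$, so that $(\pi_I,Y_j)$ attains $\mathrm{MC}(\mu,P_{s_j})$. Then

$$P_{s_\lambda}\phi\le\mathrm{MC}(\mu,P_{s_\lambda})-Ex_I\le E[\pi_I((1-\lambda)Y_0+\lambda Y_1)-x_I]\le E\phi((1-\lambda)Y_0+\lambda Y_1).$$

Hence $\max_\gamma L(\gamma,\phi)\ge0$ for every $\phi$.

The couplings form a weakly compact convex set, and the functions $\phi$ form a convex cone. The function $L$ is affine in each argument. It is continuous in $\gamma$ because $\phi$ is Lipschitz and the marginals are fixed and integrable. By the minimax theorem [7], a single $\gamma$ satisfies $L(\gamma,\phi)\ge0$ for all polyhedral convex $\phi$, and hence, by monotone convergence, for all convex $\phi$.

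Strassen's theorem [23] states that if $Y,Z$ are integrable and $E\phi(Y)\le E\phi(Z)$ for all convex $\phi$, then they can be coupled with $E[Z\mid Y]=Y$. Apply it to $Z=(1-\lambda)Y_0+\lambda Y_1$ under $\gamma$, and join the two couplings along $Z$. This gives (4). □

**Theorem 2.** *Under the assumptions of Section 2, a dependency model admits cut sharing if and only if each of its kernels $(P_{t,s})_{s\in S_t}$ satisfies the conditions of Proposition 1.*

**Proof.** Suppose the kernels are admissible. If $Q_{t+1}$ is jointly convex, then so is $V_{t+1}$ by partial minimization, and so is $Q_t$ by (ii). By induction, each $Q_t$ is finite and convex on the open set of all $(x,s)$ with $s\in S_t$. A subgradient at $(\hat x,\hat s)$ gives the required cut.

Conversely, fix $t$ and $\pi_1,\dots,\pi_k$. Let stage $t$ choose $x\in\mathbb R^k_+$ at cost $\sum_ix_i$. Let stage $t+1$ solve

$$\min\{z^+-z^-:\ z^+-z^--u_i=\pi_ib_{t+1}-x_i\ \ (i=1,\dots,k),\quad z^\pm,u\ge0\},$$

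and let the other stages be void. Then $Q_t$ is the function (5), and $V_t=Q_t(0,s_t)$ has at most linear growth. The program therefore meets our assumptions.

If the model admits cut sharing, $Q_t$ is a supremum of affine functions on $\mathbb R^k_+\times S_t$, so it is convex there. Since $Q_t(x+\tau e,s)=Q_t(x,s)-\tau$, it is convex on $\mathbb R^k\times S_t$. This is (iii). □

For a scalar RHS, the criterion asks for an affine mean and a convex conditional value-at-risk at every level. Let $F_s^{-1}$ be the quantile function of $P_s$, and put $\Lambda_u(s)=\int_u^1F_s^{-1}(v)\,dv$.

**Corollary 3.** *For $m=1$, a kernel is admissible if and only if $\Lambda_0$ is affine and $\Lambda_u$ is convex for $0<u<1$. In particular, let $\eta$ be nonconstant with mean zero, and let $\sigma\ge0$. The law of $\bar b(s)+\sigma(s)\eta$ is admissible if and only if $\bar b$ is affine and $\sigma$ is convex.*

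**Proof.** Order the atoms of $\mu$ as $\pi_1<\dots<\pi_k$, and put $u_i=p_1+\dots+p_i$. The comonotone coupling is optimal, so

$$\mathrm{MC}(\mu,P_s)=\pi_1\Lambda_0(s)+\sum_{i<k}(\pi_{i+1}-\pi_i)\Lambda_{u_i}(s).$$

The first claim follows from (iv). In the special case, $\Lambda_u=(1-u)\bar b+\sigma\int_u^1F_\eta^{-1}$, and the last integral is positive for $0<u<1$. □

The next result is a converse to [11].

**Corollary 4.** *Let $P$ be admissible with finite second moments, and let $v(s)$ be the trace of its covariance matrix. Suppose that $v$ is concave (for example, constant), or that $S=\mathbb R^d$ and $v$ is bounded. Then $P_s$ is the law of $Rs+\eta$ for a fixed matrix $R$ and a fixed random vector $\eta$.*

**Proof.** Take $\lambda=1/2$ in (4), and let $Z_j=Y_j-EY_j$. Then $E[Z_0+Z_1\mid Z_{1/2}]=2Z_{1/2}$, so

$$E|Z_0-Z_{1/2}|^2+E|Z_1-Z_{1/2}|^2=v(s_0)+v(s_1)-2v(s_{1/2}).\tag{6}$$

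Thus $v$ is midpoint convex, and hence constant if it is bounded on $\mathbb R^d$. Under either hypothesis the right side of (6) is nonpositive, so $Z_0=Z_1$. The centered law is therefore independent of $s$, and the mean is affine. □

In particular, a model whose variance is affine and nonconstant in the history, such as a Poisson autoregression, does not admit cut sharing.

## 4. Cut sharing under finitely branching RHS dependency

Suppose that $b_{t+1}=f_k(s_t)$ with probability $p_k>0$, for finitely many differentiable functions $f_k$.

### 4.1. Illustration: three stages

Let $b_3=\pm\sigma(b_2)$ with equal probabilities, where $\sigma(b)=\sqrt{1+b^2}$. Let the third stage cost be $|b_3-x_2|$. The cost $|\sigma(b_2)-x_2|$ of the upper descendant is not convex in $b_2$ when $x_2>1$. Nevertheless,

$$Q_2(x_2,b_2)=\tfrac12|\sigma(b_2)-x_2|+\tfrac12|\sigma(b_2)+x_2|=\max\{|x_2|,\sigma(b_2)\}$$

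is jointly convex. If $0\le\hat x_2<\sigma(\hat b_2)$, the optimal prices are $\pm1$ and give $\theta\ge\sigma(b_2)$. Its tangent at $\hat b_2$ is a valid shared cut. This suggests linearizing the dependency model at the scenario where the cut is computed.

### 4.2. The T-stage case

Dropping stage indices, write the stage $t+1$ subproblem with its current cuts as

$$\underline V(x,s,y)=\min\{cx'+\theta:\ Ax'=a+My+Bx,\ \ e\theta-\vec Gx'\ge\vec g+\vec Ds+\vec Hy,\ \ x'\ge0\}.\tag{7}$$

The variable $\theta$ and the cut rows are absent if $t+1=T$. We assume that (7) is dual feasible. Then $\underline V$ is finite and convex everywhere.

Solve (7) at $(\hat x,\hat s,f_k(\hat s))$. Let $z_k$ be the optimal value, let $(\pi_k,\alpha_k)$ be optimal prices for the two groups of rows, and put $\xi_k=\pi_kM+\alpha_k\vec H$. With $f_k'$ denoting the Jacobian, define

$$G=\sum_kp_k\pi_kB,\qquad D=\sum_kp_k\big(\alpha_k\vec D+\xi_kf_k'(\hat s)\big),\qquad g=\sum_kp_kz_k-G\hat x-D\hat s.\tag{8}$$

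**Theorem 5.** *If the kernel is admissible and the cuts in (7) are valid, then (8) defines a valid shared cut at stage $t$.*

**Proof.** The function $\underline Q(x,s)=\sum_kp_k\underline V(x,s,f_k(s))$ is at most $Q_t$, and it is convex by Proposition 1. By linear programming duality, $\underline Q\ge\psi$, where

$$\psi(x,s)=\sum_kp_k\big[z_k+\pi_kB(x-\hat x)+\alpha_k\vec D(s-\hat s)+\xi_k(f_k(s)-f_k(\hat s))\big].$$

Equality holds at $\hat u=(\hat x,\hat s)$. For $u=(x,s)$ and $0<\tau\le1$, convexity gives

$$\underline Q(u)-\underline Q(\hat u)\ge\tau^{-1}[\psi(\hat u+\tau(u-\hat u))-\psi(\hat u)].$$

As $\tau\downarrow0$, the right side tends to $G(x-\hat x)+D(s-\hat s)$. □

At $s=\hat s$ this is the ordinary Benders cut. For a linear lag-one model with $M=I$, (8) reduces to formula (14) of [11]. Our proof uses optimal prices, whereas feasible prices suffice in [11].

For smooth models, admissibility is a linear feasibility condition at each history and direction. It says that the descendants repel one another as the history moves along a line. We write $\partial_h$ for the derivative in $s$ in the direction $h$.

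**Proposition 6.** *Suppose the $f_k$ are $C^2$ and take distinct values at each $s$. The kernel is admissible if and only if, for every $s$ and $h$, there are numbers $w_{kl}\ge0$ such that, for all $k$,*

$$\sum_lw_{kl}=\sum_lw_{lk},\qquad p_k\,\partial_h^2f_k(s)=\sum_lw_{kl}\,(f_k(s)-f_l(s)).\tag{9}$$

**Proof.** By Farkas' lemma, (9) is solvable exactly when $\sum_kp_k\pi_k\partial_h^2f_k(s)\ge0$ for all $(\pi_k,\nu_k)$ satisfying

$$\nu_l\ge\nu_k+\pi_k(f_l(s)-f_k(s))\quad\text{for all }k,l.\tag{10}$$

Suppose the kernel is admissible. Adding $\varepsilon(f_k(s)^{\mathsf T},|f_k(s)|^2/2)$ to $(\pi_k,\nu_k)$ makes (10) strict for $k\ne l$, so it suffices to treat the strict case. Then $\phi(y)=\max_k\{\nu_k+\pi_k(y-f_k(s))\}$ agrees with its $k$th piece near $f_k(s)$. For $s'$ near $s$, the convex function $P_{s'}\phi$ is therefore a constant plus $\sum_kp_k\pi_kf_k(s')$. This gives the required inequality.

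Conversely, let $V(x,y)$ be smooth and convex. Along a line whose $s$-direction is $h$, the second derivative of $\sum_kp_kV(x,f_k(s))$ is at least $\sum_kp_k\pi_k\partial_h^2f_k(s)$, where $\pi_k=V_y(x,f_k(s))$. This sum is nonnegative because (10) holds with $\nu_k=V(x,f_k(s))$. The integrand of (5) is a uniform limit of smooth convex functions, so (iii) holds. □

## 5. Cut sharing under GARCH models

Consider a scalar ARMA model with GARCH errors [1], of any orders and with fixed initial values. The residuals are affine in the history. The conditional variance is a positive constant plus a nonnegative combination of squared residuals. The volatility is thus the Euclidean norm of an affine function, and is convex. By Corollary 3 and Theorem 2, the model admits cut sharing for every innovation law with mean zero.

### 5.1. One additional coefficient per factor

The cuts (8) store a coefficient for every lag. For GARCH(1,1) this can be avoided by using the current volatilities as coordinates. Consider the factor model

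$$b_{t+1}=R_tb_t+\sum_{j=1}^qu_j\sigma_{t,j}\eta_{t+1,j},\qquad \sigma_{t+1,j}^2=\omega_j+(\kappa_j\eta_{t+1,j}^2+\beta_j)\sigma_{t,j}^2.\tag{11}$$

Here the vectors $u_j$ are linearly independent, $\omega_j>0$, and $\kappa_j,\beta_j\ge0$. The $\eta_{t,j}$ are mutually independent and finitely supported, with mean zero. Regard $Q_t$ as a function of $(x_t,b_t,\sigma_t)$, defined for all $\sigma_t\ge0$. We seek cuts

$$\theta\ge Gx+g+Hb+W\sigma,\qquad W\ge0.$$

In the subproblem (7), the right side of the cut rows is now $\vec g+\vec Hb_{t+1}+\vec W\sigma_{t+1}$.

Fix $(\hat x,\hat b,\hat\sigma)$ with $\hat\sigma>0$. Let $\eta^k$ be the realizations of $\eta_{t+1}$, with probabilities $p_k$, and let $\sigma^k$ be the resulting volatilities. Define $z_k,\pi_k,\alpha_k,\xi_k$ and $G$ as in Section 4.2. Put

$$H=\sum_kp_k\xi_kR_t,\qquad W_j=\sum_kp_k\Big[\xi_ku_j\eta^k_j+(\alpha_k\vec W)_j\big(\kappa_j(\eta_j^k)^2+\beta_j\big)\frac{\hat\sigma_j}{\sigma^k_j}\Big],\tag{12}$$

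and $g=\sum_kp_kz_k-G\hat x-H\hat b-W\hat\sigma$.

**Theorem 7.** *Assume the model (11). If the stage $t+1$ subproblem is dual feasible and its cuts are valid with $\vec W\ge0$, then (12) defines a valid stage $t$ cut with $W\ge0$.*

**Proof.** The subproblem value $\underline V(x,b_{t+1},\sigma_{t+1})$ is convex. It is nondecreasing in $\sigma_{t+1}$ because $\vec W\ge0$. In (11), $b_{t+1}$ is affine and $\sigma_{t+1}$ is componentwise convex in $(b_t,\sigma_t)$. Hence

$$\underline Q(x,b_t,\sigma_t)=E\,\underline V(x,b_{t+1},\sigma_{t+1})$$

is convex. Validity follows as in Theorem 5, with (12) given by the chain rule.

Fix $j$, and make two replacements inside the expectation. First replace $\sigma_{t+1,j}$ by its lower bound $\sqrt{\omega_j}$. The variable $\eta_{t+1,j}$ then occurs only in $b_{t+1}$, and occurs there linearly. Next replace it by its mean, zero. Neither replacement increases the expectation: the first by monotonicity, the second by independence and Jensen's inequality.

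The result is the value of $\underline Q$ at $\sigma_{t,j}=0$. A convex function on $[0,\infty)$ that is minimized at zero is nondecreasing. Since $W_j$ is a subgradient of this function at $\hat\sigma_j>0$, we have $W_j\ge0$. □

The sign condition is vacuous at the last stage, so it holds for all cuts generated in this way. Compared with the linear lag-one model, each cut needs $q$ more numbers and no more subproblem solutions.

### 5.2. Gaussian models

For Gaussian kernels, it is enough to examine one linear combination of the RHS at a time.

**Theorem 8.** *The kernel $N(\bar b(s),\Sigma(s))$ is admissible if and only if $\bar b$ is affine and $s\mapsto(w^{\mathsf T}\Sigma(s)w)^{1/2}$ is convex for every $w\in\mathbb R^m$.*

**Proof.** Necessity follows by applying Corollary 3 to $w\cdot Y$.

For sufficiency, put $N_0=(1-\lambda)^2\Sigma(s_0)$, $N_1=\lambda^2\Sigma(s_1)$ and $N=\Sigma(s_\lambda)$. By hypothesis,

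$$w^{\mathsf T}(N_0+N_1-N)w+2\sqrt{(w^{\mathsf T}N_0w)(w^{\mathsf T}N_1w)}\ge0\quad\text{for all }w.\tag{13}$$

Call $K$ feasible if $\begin{pmatrix}N_0&K\\K^{\mathsf T}&N_1\end{pmatrix}\succeq0$. We claim that some feasible $K$ satisfies

$$Z(K):=N_0+N_1+K+K^{\mathsf T}-N\succeq0.$$

Adding $\varepsilon I$ to $N_0$ and $N_1$ preserves (13). By compactness, we may therefore assume that both are positive definite.

The feasible matrices form a compact convex set. If the claim fails, strict separation gives $X\succeq0$ with $\operatorname{tr}(XZ(K))<0$ for all feasible $K$. By compactness we may take $X\succ0$. After a congruence by $X^{1/2}$, which preserves (13), we may take $X=I$.

Let $L\succ0$ solve $LN_0L=N_1$. The matrix $K=N_0L$ is feasible, being the cross-covariance of $Y$ and $LY$ when $Y$ has covariance $N_0$. For an eigenvector $w$ of $L$, the number $w^{\mathsf T}Kw$ equals the square root in (13). Summing (13) over an orthonormal eigenbasis gives $\operatorname{tr}Z(K)\ge0$, a contradiction.

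Now take jointly Gaussian $Y_0,Y_1$ with $\operatorname{Cov}((1-\lambda)Y_0,\lambda Y_1)=K$. Then $(1-\lambda)Y_0+\lambda Y_1$ has the law of $Y_\lambda$ plus an independent $N(0,Z(K))$ vector. This gives (4). □

The map $L$ is the classical optimal coupling of Gaussian laws [17], and the matrix claim is closely related to results on ellipsoids inscribed in a sum of two ellipsoids [14]. For Gaussian noise, Theorem 8 replaces the sufficient matrix condition of [12,18] by an exact scalar one.

In a vec-GARCH model [5] with a linear mean and fixed initial values, the entries of $\Sigma(s)$ are polynomials of degree at most two. Provided $\Sigma(s)\succeq0$ for all $s\in\mathbb R^d$, each $w^{\mathsf T}\Sigma(s)w$ is a nonnegative quadratic polynomial and has a convex square root. Every such Gaussian model therefore admits cut sharing.

Constant conditional correlation models need not do so. Take standard deviations $\sigma=\sqrt{1+s^2}$ and $1$, with correlation $\varrho\ne0$. For $w=(1,-2/\varrho)$, the variance $\sigma^2-4\sigma+4/\varrho^2$ has a strict local maximum at $s=0$.

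## 6. Cut sharing under discretization

Call a kernel $P$ *discretizable* if there are admissible kernels $P^n$ from $S$ to $\mathbb R^m$, with every $P^n_s$ finitely supported, such that $P^n_s\phi\to P_s\phi$ for every $s$ and every Lipschitz $\phi$. The number of atoms, their positions and their probabilities may all depend on $s$.

### 6.1. An inequality for discretizable kernels

The coupling in (4) may be chosen separately for each line in $S$. For a finitely supported kernel these choices must fit together: at almost every history, the velocity of each atom is linear in the direction of the line. The next lemma expresses this fact in a form that survives limits. Related failures to represent measure-valued maps of several variables by ordinary maps are studied by Lavenant [15].

Fix finitely many vectors $h_r\in\mathbb R^d$ and functions $\phi_r(y)=\varphi_r(w_r\cdot y)$, with $w_r\in\mathbb R^m$ and $\varphi_r$ convex. Fix also $\Psi:\mathbb R^m\to\mathbb R^d$ and $\zeta:\mathbb R^m\to\mathbb R$. Assume that the $\varphi_r$ and $\Psi$ are $C^2$ with bounded second derivatives, and that $\zeta$ is continuous with at most quadratic growth.

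**Lemma 9.** *Suppose that, for all $y\in\mathbb R^m$ and all $m\times d$ matrices $J$,*

$$\sum_r\varphi_r''(w_r\cdot y)\,(w_r\cdot Jh_r)^2+\operatorname{tr}(\Psi'(y)J)+\zeta(y)\ge0.\tag{14}$$

*If $P$ is admissible and discretizable, with finite second moments, then*

$$\sum_r\partial_{h_r}^2P_s\phi_r+\operatorname{div}_sP_s\Psi+P_s\zeta\ge0\tag{15}$$

*in the sense of distributions on $S$.*

**Proof.** *Step 1: finitely supported admissible kernels.* If $\psi$ is $C^2$ with bounded second derivatives, then $\psi+C|y|^2$ is convex for large $C$. By Proposition 1, $s\mapsto P_s\psi$ is a difference of finite convex functions. It is thus locally Lipschitz, and by Alexandrov's theorem it has a second order expansion almost everywhere [6, Chapter 6].

For each ball with rational center and radius, choose a smooth cutoff $\chi$ equal to one on the ball and supported in the doubled ball. Let $\mathcal D$ consist of the products of these cutoffs with the coordinate functions, together with $|y|^2$, the $\phi_r$, and the components of $\Psi$. This family is countable. Fix an $s$ at which $P_s\psi$ has a second order expansion for every $\psi\in\mathcal D$. Let $P_s$ have atoms $y_i$ with masses $p_i>0$.

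For a direction $h$ and small $\tau>0$, (4) provides $Y\sim P_s$ and $Y+\tau U_\pm\sim P_{s\pm\tau h}$ with $E[U_++U_-\mid Y]=0$. Write $\mathcal R_\psi(y,u)=\psi(y+u)-\psi(y)-\psi'(y)u$. Then

$$P_{s+\tau h}\psi+P_{s-\tau h}\psi-2P_s\psi=E[\mathcal R_\psi(Y,\tau U_+)+\mathcal R_\psi(Y,\tau U_-)].\tag{16}$$

Taking $\psi=|y|^2$ shows that $E|U_\pm|^2$ stays bounded as $\tau\downarrow0$. Put $v_i(\tau)=E[U_+\mid Y=y_i]$. For $\psi\in\mathcal D$, it follows that

$$\tau^{-1}(P_{s+\tau h}\psi-P_s\psi)=\sum_ip_i\psi'(y_i)v_i(\tau)+O(\tau).\tag{17}$$

Choose $\psi\in\mathcal D$ equal to a coordinate function near $y_i$ and to zero near the other atoms. The left side of (17) has a limit that is linear in $h$. Hence $v_i(\tau)\to J_ih$ for a matrix $J_i$ independent of $h$. Applying (17) to the components of $\Psi$ gives

$$\operatorname{div}_sP_s\Psi=\sum_ip_i\operatorname{tr}(\Psi'(y_i)J_i).$$

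For $\psi=\phi_r$, the remainder $\mathcal R_\psi(y,\cdot)$ is convex. By Jensen's inequality, the right side of (16) is at least

$$\sum_ip_i[\mathcal R_\psi(y_i,\tau v_i(\tau))+\mathcal R_\psi(y_i,-\tau v_i(\tau))].$$

Take $h=h_r$, divide by $\tau^2$, and let $\tau\downarrow0$ to obtain

$$\partial^2_{h_r}P_s\phi_r\ge\sum_ip_i\varphi_r''(w_r\cdot y_i)(w_r\cdot J_ih_r)^2.$$

Averaging (14) over the pairs $(y_i,J_i)$ proves (15) pointwise almost everywhere.

The distributional second derivative of a convex function in a fixed direction is a nonnegative measure, whose absolutely continuous part is the pointwise second derivative [6, Chapter 6]. Since $P_s\Psi$ is locally Lipschitz and $P_s\zeta$ is locally bounded, (15) also holds in distributions.

*Step 2: passage to the limit.* Suppose the $\varphi_r$ are Lipschitz and $\Psi,\zeta$ are bounded. The convex functions $P^n_s\phi_r$ converge pointwise, hence locally uniformly, to $P_s\phi_r$. The functions $P^n_s\Psi$ and $P^n_s\zeta$ converge pointwise and boundedly. Thus (15) passes from $P^n$ to $P$.

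*Step 3: truncation.* Add to the family $(\phi_r,h_r)$ the function $\varepsilon(w\cdot y)^2/2$ with direction $h$, for every pair of coordinate vectors $w,h$. This adds $\varepsilon|J|^2$ to (14), where $|J|$ is the Frobenius norm.

Let $0\le\chi\le1$ be smooth, equal to one for $|y|\le\ell$ and to zero for $|y|\ge2\ell$, with $|\nabla\chi|\le C/\ell$. Multiply each $\varphi_r''$ by a compactly supported cutoff with values in $[0,1]$ that equals one on $\{w_r\cdot y:|y|\le2\ell\}$. Keep the value and slope of $\varphi_r$ at zero. The new $\varphi_r$ is convex and Lipschitz.

Replace $\Psi$ by $\chi\Psi$, and replace $\zeta$ by $\chi\zeta+|\nabla\chi|^2|\Psi|^2/(4\varepsilon)$. The new left side of (14) is at least $\chi$ times the original one, plus

$$\varepsilon|J|^2+\nabla\chi\cdot J\Psi+|\nabla\chi|^2|\Psi|^2/(4\varepsilon)\ge0,$$

when $|y|\le2\ell$. For $|y|>2\ell$ it is a sum of nonnegative terms. Step 2 therefore applies.

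For fixed $\varepsilon$, all the modified functions converge pointwise as $\ell\to\infty$ and are dominated by a multiple of $1+|y|^2$. The convex function $P_s|y|^2$ is locally bounded. Dominated convergence lets us send $\ell\to\infty$, and then $\varepsilon\downarrow0$. □

### 6.2. Gaussian ARCH models

Let $\Omega\succeq0$. Let $\Phi(b)$ be a symmetric matrix of quadratic forms that is positive semidefinite for every $b$. The ARCH(1) model with covariance $\Omega+\Phi(b)$ has a *BEKK representation* [5] if $\Phi(b)=\sum_jL_jbb^{\mathsf T}L_j^{\mathsf T}$ for finitely many matrices $L_j$. Equivalently, $w^{\mathsf T}\Phi(b)w$ is a sum of squares of bilinear forms.

Calderón [2] proved that a nonnegative biquadratic form is such a sum whenever one of its two arguments has dimension two. Choi [3] showed that this fails in dimension three, for

$$\Phi(b)=\begin{pmatrix}b_1^2+2b_2^2&-b_1b_2&-b_1b_3\\-b_1b_2&b_2^2+2b_3^2&-b_2b_3\\-b_1b_3&-b_2b_3&b_3^2+2b_1^2\end{pmatrix},\tag{18}$$

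where subscripts denote coordinates. Stelzer [22] established the corresponding gap between vec and BEKK models.

**Theorem 10.** *The kernel $P_b=N(Rb,\Omega+\Phi(b))$ from $\mathbb R^3$ to $\mathbb R^3$ is always admissible. It is discretizable if and only if it has a BEKK representation. In particular, it is not discretizable for (18).*

**Proof.** Admissibility follows from Theorem 8.

In the BEKK case we use the random coefficient form of an ARCH model (cf. Tsay [24]). The law $P_b$ is that of $Rb+\Omega^{1/2}\eta_0+\sum_j\eta_jL_jb$, where the vector $\eta_0$ and the scalars $\eta_j$ are independent and standard normal. Approximate them in $L^1$ by finitely supported variables. The resulting kernels converge as required. They are admissible because the expression is affine in $b$.

Conversely, suppose $P$ is discretizable. Fix $\tau>0$, restrict to $b=\tau(s_1,s_2,1)$, and subtract the mean. This gives a centered, admissible, discretizable kernel on $S=\mathbb R^2$ with covariance $\Sigma(s)=\Omega+\tau^2\Phi(s_1,s_2,1)$. For $z=(z_1,z_2)$, consider

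$$F=w^{\mathsf T}\big[z_0^2\Omega+\tau^2\Phi(z_1,z_2,z_0)\big]w=w^{\mathsf T}\big[z_0^2\Sigma(0)+z_0\partial_z\Sigma(0)+\tfrac12\partial_z^2\Sigma(0)\big]w.$$

We claim that $F$ is a sum of squares of forms bilinear in $(z_0,z)$ and $w$. The cone of these sums is closed. If the claim fails, some linear functional $\mathcal L$ is nonnegative on the cone and negative at $F$.

Every biquadratic form can be written uniquely as

$$z_0^2\,w^{\mathsf T}X_0w+\sum_{j=1}^2z_0z_j\,w^{\mathsf T}X_jw+N(z,w),$$

with $X_j$ symmetric and $N$ biquadratic. The value of $\mathcal L$ on it is $\sum_{j=0}^2\operatorname{tr}(K_jX_j)+\mathcal L_2(N)$, for fixed symmetric $K_j$ and a linear functional $\mathcal L_2$.

By Calderón's theorem, $\mathcal L_2$ is nonnegative on every nonnegative $N$. It therefore lies in the closure of the convex cone generated by point evaluations. That cone is already closed, because the evaluations at pairs of unit vectors form a compact set and all take the value one on $|z|^2|w|^2$. Thus $\mathcal L_2(N)=\sum_rN(h_r,w_r)$ for finitely many pairs $(h_r,w_r)$.

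Take $\varphi_r(u)=u^2/2$, $\Psi_j(y)=y^{\mathsf T}K_jy$ for $j=1,2$, and $\zeta(y)=y^{\mathsf T}K_0y$. The left side of (14) is then the value of $\mathcal L$ on the square $(w\cdot(z_0y+Jz))^2$, so it is nonnegative. The left side of (15) is a polynomial in $s$ whose value at zero is $\mathcal L(F)<0$. This contradicts Lemma 9 and proves the claim.

Finally, divide $F$ by $\tau^2$ and let $\tau\to\infty$. By closedness, $w^{\mathsf T}\Phi(b)w$ is a sum of squares. □

### 6.3. The smallest dimension

By Calderón's theorem, bivariate ARCH(1) models of the above form always have BEKK representations. A different obstruction nevertheless occurs in the plane.

**Theorem 11.** (a) *Every admissible kernel with $m=1$ is discretizable.*

(b) *There is an admissible kernel from an open disc in $\mathbb R^2$ to itself, with smooth densities supported in a fixed compact set, that is not discretizable.*

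**Proof.** (a) We use Baker's quantile averaging, described in [12]. Let $P^n_s$ give mass $1/n$ to each point $n\int_{(k-1)/n}^{k/n}F_s^{-1}(u)\,du$, for $k=1,\dots,n$. Its tail integrals interpolate $\Lambda_u(s)$ linearly between the values $u=k/n$, so Corollary 3 shows that it is admissible. Its quantile function converges to $F_s^{-1}$ in $L^1(0,1)$.

(b) We move mass among three locations on an annulus. Along any one line of histories this can be done admissibly, but the required circulation around the annulus is not linear in the direction of the line.

*Construction.* Indices are taken modulo three. Let $w_r$ be the unit vector at angle $2\pi r/3$, so that $\sum_rw_r=0$. Put

$$\mathcal A=\{y:1\le|y|\le5/4\},\qquad \mathcal C_r=\{y\in\mathcal A:\ w_r\cdot y\ge3/4\}.$$

The cap $\mathcal C_r$ lies within $54^\circ$ of $w_r$. Let $\gamma_r$ be rotated copies of a smooth probability density, supported in the interior of $\mathcal A$ within $1^\circ$ of $-w_r$. They vanish on all three caps.

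Let $\gamma_{r+1}^\vartheta$ be $\gamma_{r+1}$ rotated counterclockwise by $\vartheta$, and let $y^\perp$ be $y$ rotated counterclockwise by a right angle. The vector field $z_r(y)=\int_0^{2\pi/3}\gamma_{r+1}^\vartheta(y)\,y^\perp\,d\vartheta$ satisfies

$$-\operatorname{div}z_r=\gamma_{r-1}-\gamma_{r+1}.$$

It is supported within $61^\circ$ of $w_r$. Choose a smooth $\chi_r\ge0$ equal to one on its support and supported in the interior of $\mathcal A$ within $65^\circ$ of $w_r$. The support of $\chi_r$ misses the other two caps.

Let $\rho_0$ be a smooth probability density supported in $\mathcal A$ and positive in its interior. Choose $\delta>0$ with $\rho_0\ge2\delta$ on the supports of all $\chi_r$ and $\gamma_r$. With $\Delta$ the Laplacian in $y$, let $P_s$ have density

$$\rho_s=\rho_0+\sum_r(w_r\cdot s)\gamma_r+\frac K2\sum_r(w_r\cdot s)^2\Delta(\chi_r^2),\qquad|s|<\varepsilon_0.\tag{19}$$

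This integrates to one. The constant $K$ is chosen below. We then take $\varepsilon_0\le1/K$ so small that $\rho_s\ge\delta$ on those supports.

*Admissibility.* Fix $h$ and put $\tau_r=w_r\cdot h$. There are numbers $\kappa_r$ with

$$\kappa_{r+1}-\kappa_{r-1}=\tau_r,\qquad|\kappa_r|\le|\tau_r|.$$

Indeed, after a cyclic relabeling we have $\tau_1\tau_2\ge0$ and $\tau_3=-\tau_1-\tau_2$. We may then take $(\kappa_1,\kappa_2,\kappa_3)=(-\tau_1,\tau_2,\tau_2-\tau_1)$. Define

$$j=\sum_r\kappa_rz_r-K\sum_r(w_r\cdot s)\tau_r\nabla(\chi_r^2),\qquad q=K\sum_r\tau_r^2\chi_r^2.$$

Then $\partial_h\rho_s=-\operatorname{div}j$ and $\partial_h^2\rho_s=\Delta q$.

Since $K|s|\le1$, we have $|j|\le C\sum_r|\tau_r|\chi_r$ for a constant $C$ independent of $K$, $s$ and $h$. Choose $K=3C^2/\delta$. The Cauchy–Schwarz inequality gives $|j|^2\le\delta q\le\rho_sq$.

For a smooth convex function $V(\tau,y)$, integration by parts yields

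$$\frac{d^2}{d\tau^2}\Big|_{\tau=0}\int V(\tau,y)\rho_{s+\tau h}(y)\,dy=\int\operatorname{tr}\left[\nabla^2V(0,y)\begin{pmatrix}\rho_s&j^{\mathsf T}\\j&qI\end{pmatrix}\right]dy\ge0,$$

because both matrices are positive semidefinite. Smoothing the maximum in (5) shows that (5) is convex along every line. Hence $P$ is admissible.

*Failure of discretization.* Put $h_r=w_{r+1}-w_{r-1}$, which is orthogonal to $w_r$. Let $\mathcal G_r$ be the component of $\{y\in\mathcal A:0.8\le w_r\cdot y\le0.9\}$ on the counterclockwise side of $w_r$. These three strips cut $\mathcal A$ into three pieces, each containing the support of one $\gamma_r$.

Set $\Psi=-w_r$ on the piece containing the support of $\gamma_r$. On $\mathcal G_r$, set

$$\Psi(y)=-w_{r+1}+\beta(w_r\cdot y)\,h_r,$$

where $\beta$ is smooth, equals one on $(-\infty,0.81]$, and equals zero on $[0.89,\infty)$. These definitions join smoothly. The same rule works on a slightly wider annulus. Multiplying by a cutoff gives a smooth, compactly supported $\Psi$ that obeys the rule on an open neighborhood $\mathcal N$ of $\mathcal A$.

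Let $\varphi_r$ vanish on $(-\infty,3/4]$ and satisfy $\varphi_r''=(\beta')^2/4$. On $\mathcal N$, the term $\operatorname{tr}(\Psi'J)$ vanishes off the strips and equals $\beta'(w_r\cdot y)\,(w_r\cdot Jh_r)$ on strip $r$. Since $u^2/4+u+1\ge0$, inequality (14) holds on $\mathcal N$ whenever $\zeta\ge1$.

Add the quadratic functions of Step 3 of Lemma 9, which contribute $\varepsilon|J|^2$. Choose a bounded continuous $\zeta\ge1$ that equals one on $\mathcal A$ and is at least $\sup|\Psi'|^2/(4\varepsilon)$ outside $\mathcal N$. Now (14) holds everywhere.

The left side of (15) is a polynomial in $s$, which we evaluate at zero. Within $\mathcal A$, the function $\phi_r$ vanishes outside $\mathcal C_r$. On that cap, (19) depends on $s$ only through $w_r\cdot s$. Hence $\partial_{h_r}^2P_s\phi_r=0$ for $r=1,2,3$. Next,

$$P_s\Psi=P_0\Psi-\sum_r(w_r\cdot s)w_r+O(|s|^2)$$

has divergence $-3$ at zero. Finally, $P_s\zeta=1$, and the added quadratic functions contribute $O(\varepsilon)$. The total is $-2+O(\varepsilon)$, which is negative for small $\varepsilon$. By Lemma 9, $P$ is not discretizable.

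Substituting $s=\varepsilon_0b/2$ gives a kernel on the disc $|b|<2$, which contains $\mathcal A$. □

Theorems 10 and 11 concern branching rules defined on an open set of histories, as the models of [11] are. They do not exclude sharing cuts among the finitely many nodes of one particular tree.

## 7. Summary

In the setting of Section 2, an RHS model admits tight cuts with an affine scenario correction in every program exactly when its maximal covariances are convex in the history. With constant conditional variance, this leaves only linear models with additive noise. Without that restriction, it includes scalar GARCH and Gaussian vec-GARCH models. When an admissible model has finitely many differentiable branches with fixed probabilities, the formula of Infanger and Morton remains valid with Jacobians in place of lag matrices and optimal prices.

Scalar admissible models can always be discretized without losing the property, but vector models cannot. For trivariate Gaussian ARCH(1) models, the dividing line is the BEKK representation. We have not characterized the discretizable kernels in general, and we have not treated dependency in the costs or constraint matrices.
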